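# A Classification of Congruent Parallel Compositions for Interval Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compositional minimisation of interval Markov decision processes (IMDPs) needs a parallel operator for which bisimilarity is a congruence. We classify such operators for cooperative, action-agnostic probabilistic bisimilarity. We consider operators that are defined on all IMDPs, use the product state space, and construct transitions without reading labels or initial states. In each step every component moves once or idles, and at least one moves.

Exactly eleven of these operators are congruent, associative and faithful, where faithful means that each component, viewed alone, follows its own transitions or idles. Five are commutative: the exact synchronous product, interleaving, their union, and two operators that permit arbitrary correlations. If both components always move, a congruent associative operator can be unfaithful only by erasing all probabilities of one component.

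We also drop associativity, for operators in which all components always move and which extend the product of Markov chains. Allowing arbitrary compact convex transition sets in the result, the congruent ones are exactly those generated by classical processes without a predefined causal order. For two components they lie between the synchronous product and one round of interleaving. For three components they need not.

*Keywords:* Interval MDP, Parallel Composition, Probabilistic Bisimulation, Congruence, Causal Order

## 1. Introduction

An *interval Markov decision process* (IMDP) describes a system whose transition probabilities are known only up to lower and upper bounds. A scheduler selects an action, nature selects a distribution within the bounds, and chance selects the next state. IMDPs extend interval Markov chains [1] and are the simplest MDPs with convex uncertainty [2].

Large models are usually assembled from components. One would like to replace each component by its bisimulation quotient and to compose the components in any convenient grouping. The first requires bisimilarity to be a *congruence* for the parallel operator. The second requires the operator to be *associative*. For Markov chains that move together, multiplying the distributions achieves both. For IMDPs the choice is less clear, because a product of interval sets is generally not an interval set.

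Hashemi, Hermanns and Turrini [3] asked how a parallel operator for IMDPs can be defined so that bisimilarity becomes a congruence. They proposed two operators. One is interleaving. The other unfolds the components into probabilistic automata, multiplies them, and folds the result back into intervals. Interleaving is congruent, but the folded product is not, contrary to [3, Theorem 2] (see Example 1). This leaves open whether a better folding, or an entirely different operator, could take its place.

We answer the question by classifying the operators. An operator may construct the transitions on the product state space by any method that does not read labels or initial states, provided that in each step every component moves once or idles and at least one moves. We do not assume that it is local, monotone, continuous or computable. It is *lock-step* if all components always move, and *faithful* if each component, viewed alone, follows its own transitions or idles. For the bisimilarity of [3] we prove the following.

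1. **There is no better folding** (Theorem 1). An idempotent unary operator that preserves bisimilarity either changes nothing or keeps only the transition graph.

2. **Exactly eleven operators are congruent, associative and faithful** (Theorem 2). They are four lock-step products, their four asynchronous variants, interleaving, and two degenerate operators that freeze one side. For lock-step operators, faithfulness can be weakened to the requirement that neither side loses all its probabilities.

3. **Non-associative operators come from processes without causal order** (Theorem 3). For any number of components, we describe all congruent lock-step operators that extend the product of Markov chains. For two components, the least is the exact synchronous product and the greatest is one round of interleaving. For three, some operator has transitions that no order of moves can produce.

In particular, the exact synchronous product is the only congruent, associative and commutative lock-step operator that extends the product of Markov chains. It can need exponentially many actions. Dropping any one of these four requirements allows an operator with linear programming descriptions of polynomial size (Corollary 3).

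The proof first shows that congruence alone forces locality and monotonicity. Associativity then yields zero–one laws. If a pattern of moves is possible at all, it can be made certain. If one component can learn anything about the simultaneous step of the other, it can learn everything.

**Related work.** Several particular products have been studied since [3]. Mathiesen, Haesaert and Laurenti [4] optimise over one component at a time. Schnitzer, Abate and Parker [5] compare the exact product with interval arithmetic and McCormick relaxations. Mertens, Quatmann and Katoen [6] study compositional reasoning under a convexified composition and an interval relaxation.

The four lock-step products in our list are known in imprecise probability as strong independence, forward irrelevance in either direction, and unknown interaction [7, 8]. Our contribution is the proof that the list is complete.

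The view of operators as natural transformations goes back to Turi and Plotkin [9] and, for probabilistic systems, to Bartels [10]. D'Argenio, Lee and Gebler [11] give rule formats that suffice for congruence with respect to convex bisimulation. Klin and Sassone [12] study associativity for stochastic calculi. Theorem 2 is similar in spirit to Muraki's classification of the natural products in noncommutative probability [13].

Processes without causal order were introduced by Oreshkov, Costa and Brukner [14], and their classical version was developed by Baumeler and Wolf [15]. The two-party decomposition and the three-party example in Section 5 come from these papers. Their connection with bisimulation is, to our knowledge, new.

**Organization of the paper.** Section 2 defines the models and operators. Section 3 derives the consequences of congruence and treats folding. Section 4 classifies the associative operators, Section 5 drops associativity, and Section 6 concludes.

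## 2. Preliminaries

All sets of states are finite and nonempty. We write $\Delta(S)$ for the distributions on $S$, $\delta_s$ for a Dirac distribution, $\mu\times\nu$ for a product distribution, $\mathrm{CH}$ for the convex hull, and $d$ for total variation distance. We identify a distribution $\mu$ with the set $\{\mu\}$ when convenient.

A *kernel* $\kappa\colon S\to\Delta(S')$ sends $\mu$ to $\kappa\mu=\sum_s\mu(s)\kappa(s)$. Maps $S\to S'$ are special kernels. Kernels act elementwise on sets of distributions, and $\kappa_1\times\dots\times\kappa_m$ acts independently on the coordinates of a product.

We denote by $c$ the fair coin on $\{-1,+1\}$, and by $\mathbf 1=\{\delta_\bullet\}$ the set of distributions on a one-point set.

### 2.1. Interval Markov Decision Processes

**Definition 1.** An *IMDP* consists of a set $S$ of states, an initial state, a labelling of states by sets of atomic propositions, finitely many actions, and closed intervals $I(s,a,t)\subseteq[0,1]$. Every state enables some action. For each enabled action $a$, the set
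$$\mathcal P^{s,a}=\{\mu\in\Delta(S)\mid \mu(t)\in I(s,a,t)\text{ for all }t\}$$
is nonempty. The *transitions* of $s$ are the elements of $\mathcal P(s)=\mathrm{CH}\big(\bigcup_a\mathcal P^{s,a}\big)$, and $\mathrm{succ}(s)$ is the union of their supports.

Every nonempty polytope in $\Delta(S)$ can occur as $\mathcal P(s)$: use one action with point intervals for each vertex. A *convex MDP* may have arbitrary nonempty compact convex sets $\mathcal P(s)$. In a *Markov chain* they are singletons. The *frame* of a model is what remains when its labelling and initial state are forgotten.

**Definition 2** (cf. [3, 16]). An equivalence $\mathcal R$ on $S$ is a *probabilistic bisimulation* if related states $s,t$ have equal labels and $\mathcal P(s),\mathcal P(t)$ have equal images in $\Delta(S/\mathcal R)$. Two models are *bisimilar*, written $\sim$, if a bisimulation on their disjoint union relates their initial states.

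In particular, bisimilar states have the same set of distributions of the next label.

### 2.2. Composition Operators

**Definition 3.** An $m$-ary *operator* $\Theta$ assigns to any IMDP frames on $S_1,\dots,S_m$ the frame of a convex MDP on $S_1\times\dots\times S_m$. Whenever $t\in\mathrm{succ}(s)$ in the result, we require

- $t_i\in\mathrm{succ}(s_i)\cup\{s_i\}$ for every $i$, and
- $t_i\in\mathrm{succ}(s_i)$ for at least one $i$.

As in [3], the operator acts on IMDPs by taking the tuple of initial states and the union of labels. Two operators are considered equal if they always produce the same sets $\mathcal P(s)$.

**Definition 4.** An operator is

- *congruent* if replacing its arguments by bisimilar IMDPs gives a bisimilar result;
- *lock-step* if $t\in\mathrm{succ}(s)$ implies $t_i\in\mathrm{succ}(s_i)$ for every $i$;
- *faithful* if the $i$-th marginal of every transition of $s$ lies in $\mathrm{CH}(\mathcal P(s_i)\cup\{\delta_{s_i}\})$;
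- *conservative* if it maps Markov chains to their independent product.

*Associativity* and *commutativity* of binary operators, and *idempotence* of unary ones, are understood up to $\sim$. Associativity and idempotence include the requirement that the results are IMDPs, so that the operator can be iterated.

**Example 1.** The product of [3] multiplies the transitions of the components and takes the smallest enclosing intervals. Let $\mathfrak I_1$ move to two equally labelled absorbing states, each with interval $[0,1]$. Let $\mathfrak I_2$ be obtained by merging these two states, so that $\mathfrak I_1\sim\mathfrak I_2$. Let $\mathfrak I_3$ toss a fair coin whose outcomes carry distinct fresh labels.

In the product of $\mathfrak I_1$ and $\mathfrak I_3$, all four successors have interval $[0,\frac12]$, so heads can have probability $1$. In the product of $\mathfrak I_2$ and $\mathfrak I_3$, heads has probability exactly $\frac12$. This operator is therefore neither congruent nor faithful. ◆

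## 3. Consequences of Congruence

### 3.1. Operators vs. Rules

Let $S^+=S\sqcup\{*\}$, where $*$ means that the component idles. For $P\subseteq\Delta(S)$ let $P^+=\mathrm{CH}(P\cup\{\delta_*\})$. Maps and kernels are extended to $S^+$ by fixing $*$.

**Definition 5.** A *rule* $\Phi$ assigns to nonempty polytopes $P_i\subseteq\Delta(S_i)$ a nonempty compact convex set of distributions on $(S_1^+\times\dots\times S_m^+)\setminus\{(*,\dots,*)\}$. It must be *natural*: for all maps $f_i\colon S_i\to S_i'$,
$$(f_1\times\dots\times f_m)\,\Phi(P_1,\dots,P_m)=\Phi(f_1P_1,\dots,f_mP_m).\tag{1}$$

Thus every element of the right-hand side has a *lift* in $\Phi(P_1,\dots,P_m)$. Applied to inclusion maps, (1) shows that a component can move only to states in the support of its polytope.

**Lemma 1.** *The congruent operators are exactly those of the form*
$$\mathcal P(s_1,\dots,s_m)=(e_1\times\dots\times e_m)\,\Phi\big(\mathcal P(s_1),\dots,\mathcal P(s_m)\big)\tag{2}$$
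*for a rule $\Phi$, where $e_i\colon S_i^+\to S_i$ fixes $S_i$ and sends $*$ to $s_i$. The rule is unique.*

*Proof.* Let $\Theta$ be congruent. Call a map $h$ between frames a *homomorphism* if $h\mathcal P(s)=\mathcal P(h(s))$ for all $s$.

We first show that if $h_i\colon X_i\to Y_i$ are homomorphisms, then so is $h=h_1\times\dots\times h_m\colon\Theta(X)\to\Theta(Y)$. Give every state of every $Y_i$ its own atomic proposition, and label $X_i$ through $h_i$. Choose any $s_i$ and $h_i(s_i)$ as initial states. Having equal labels is a bisimulation between $X_i$ and $Y_i$, so the composites are bisimilar. In both composites the label identifies a tuple of states of the $Y_i$. Comparing distributions of the next label gives $h\mathcal P(s)=\mathcal P(h(s))$.

For a polytope $P\subseteq\Delta(S)$, let $X(P)$ be a *test frame* on $S^+$, in which $\mathcal P(*)=P$ and all other states are absorbing. Define $\Phi(P_1,\dots,P_m)$ as the transition set of $(*,\dots,*)$ in $\Theta(X(P_1),\dots,X(P_m))$. Every map $f$ is a homomorphism $X(P)\to X(fP)$, so $\Phi$ is a rule.

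To prove (2), take a frame $X_i$ with a state $s_i$, and put $P_i=\mathcal P(s_i)$. Let $Z_i$ be a frame on $\{*\}\sqcup(S_i\times S_i)$. From $*$ it moves to $(t,t)$, with the law of $t$ in $P_i$. From $(t,u)$ its transition set is $\delta_t\times\mathcal P(u)$. There are two homomorphisms:
$$g_i\colon Z_i\to X(P_i),\quad *\mapsto *,\ (t,u)\mapsto t;\qquad\quad h_i\colon Z_i\to X_i,\quad *\mapsto s_i,\ (t,u)\mapsto u.$$
By Definition 3, a transition of $(*,\dots,*)$ in $\Theta(Z)$ reaches only tuples whose entries are $*$ or diagonal pairs. On such entries $h_i=e_i\circ g_i$. Applying $g$ and $h$ to this transition set gives (2). Evaluating (2) on test frames gives uniqueness.

Conversely, let an operator be defined by (2), and take a bisimulation for each argument. By (1), the image of $\mathcal P(s)$ on tuples of classes depends only on the classes of the $s_i$ and the images of the $\mathcal P(s_i)$ on classes. Hence the componentwise relation is a bisimulation between the results. ∎

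We now identify congruent operators with rules. By (2) and the test frames, a rule is

- lock-step if and only if it never uses $*$;
- faithful if and only if its marginals lie in the sets $P_i^+$;
- conservative if and only if $\Phi(\mu_1,\dots,\mu_m)=\mu_1\times\dots\times\mu_m$.

We write binary rules as $P\circ Q$. In nested expressions, the symbol $*$ for an idle block is identified with a tuple of $*$'s. Associativity then means $(P\circ Q)\circ R=P\circ(Q\circ R)$. This identity is necessary by test frames with distinct labels, and sufficient by (1) and (2). Commutativity and idempotence translate in the same way.

### 3.2. Monotonicity

Naturality concerns only deterministic maps and exact images. The next lemma extends it to kernels and inclusions. Its second step resembles the averaging argument used for law-invariant risk measures [17].

**Lemma 2.** *Let $\Phi$ be a rule, and let $\kappa_i$ be kernels with $\kappa_iP_i\subseteq P_i'$. Then*
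$$(\kappa_1\times\dots\times\kappa_m)\,\Phi(P_1,\dots,P_m)\subseteq\Phi(P_1',\dots,P_m').$$

*Proof.* It suffices to change one argument at a time, so we suppress the others. It also suffices to treat inclusions and exact images separately. Let $\rho\in\Phi(P)$ and $M\ge2$.

*Inclusions.* Let $P\subseteq P'\subseteq\Delta(S)$. Consider the polytope
$$J=\mathrm{CH}\{\delta_j\times\mu\times\mu'\mid 1\le j\le M,\ \mu\in P,\ \mu'\in P'\}.$$
Let $f(j,s,s')=s$. Let $f_k(j,s,s')$ be $s'$ if $j=k$, and $s$ otherwise. Then $fJ=P$ and $f_kJ=\mathrm{CH}(P\cup P')=P'$.

Lift $\rho$ along $f$ to $\tilde\rho\in\Phi(J)$. For some $k$, the event $j=k$ has probability at most $1/M$ under $\tilde\rho$. Then $f_k\tilde\rho\in\Phi(P')$ is within distance $1/M$ of $\rho$. Since $M$ is arbitrary and $\Phi(P')$ is closed, $\rho\in\Phi(P')$.

*Exact images.* Let $P'=\kappa P$. For each $s$, divide $[0,1)$ into intervals of lengths $\kappa(s)(s')$. For $0\le k<M$, let $g_k(s,\theta)$ be the state $s'$ whose interval contains $\theta+k/M \bmod 1$.

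Partition $[0,1)$ into finitely many cells on which all the functions $g_k(s,\cdot)$ are constant. Let $\lambda$ be the distribution on cells given by their lengths. The polytope $P\times\lambda$ projects onto $P$, and every $g_k$ maps it onto $\kappa P$.

Lift $\rho$ to $\tilde\rho\in\Phi(P\times\lambda)$. By convexity, $\frac1M\sum_k g_k\tilde\rho\in\Phi(\kappa P)$. For every $(s,\theta)$ and $s'$, the fraction of indices $k$ with $g_k(s,\theta)=s'$ differs from $\kappa(s)(s')$ by at most $1/M$. These averages therefore converge to $\kappa\rho$ as $M\to\infty$. ∎

We will repeatedly use a polytope whose states record which vertex was chosen. If $P$ has vertices $p_x$, its *tagged version* is
$$\hat P=\mathrm{CH}\{\delta_x\times p_x\}\quad\text{on}\quad\hat S=\{(x,s)\mid p_x(s)>0\}.$$
Forgetting the tag $x$ maps $\hat P$ onto $P$.

Call $g\colon\hat S\to[-1,1]$ *balanced* if $\sum_sp_x(s)g(x,s)=0$ for every $x$. We need two facts.

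- **(T1)** If $g$ is balanced, the kernel that outputs a random sign with mean $g(x,s)$ maps $\hat P$ onto $c$.
- **(T2)** A measure on $\hat S$ under which every balanced function has integral zero has the form $\alpha(x)p_x(s)$.

The first is immediate. The second follows by taking orthogonal complements separately for each $x$.

Recall that a *simulation* [18] is a relation between equally labelled states such that, for related $s$ and $s'$, each transition of $s$ has a coupling with some transition of $s'$ that is supported on the relation.

**Corollary 1.** *For every congruent operator, the componentwise product of simulations between the arguments is a simulation between the results.*

*Proof.* Take related tuples $s,s'$. For every vertex $p_x$ of $\mathcal P(s_i)$, choose a coupling as above. Its conditional laws define a kernel from the tagged version of $\mathcal P(s_i)$ into $\mathcal P(s_i')$ that moves only to related states. Lift a transition of $s$ to the tagged polytopes and apply Lemma 2. Idle components stay in the related states $s_i$ and $s_i'$. ∎

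### 3.3. Folding

A folding replaces each transition set by one from a chosen family, and leaves the members of that family unchanged. If it adds no edges, it is an idempotent unary operator.

**Theorem 1.** *There are exactly two congruent idempotent unary operators. Their rules are $U(P)=P$ and $U(P)=\Delta(\mathrm{supp}\,P)$.*

*Proof.* Both are idempotent rules. Let $U$ be any idempotent unary rule. We have $U(\mathbf 1)=\mathbf 1$, so Lemma 2 applied to the kernels $\bullet\mapsto\mu\in P$ gives $P\subseteq U(P)$.

Suppose that $U(c)=c$. By (T1) and Lemma 2, every balanced function has mean zero under every element of $U(\hat P)$. By (T2), $U(\hat P)\subseteq\hat P$. Forgetting tags gives $U(P)=P$.

Otherwise $U(c)$ contains a coin with mean $b\neq0$. By symmetry we may assume $b>0$. Let $\mu\in\Delta(S)$, and let $v\colon S\to[-1,1]$ have mean zero under $\mu$. The kernel
$$\varepsilon\mapsto(1+\varepsilon v)\,\mu\qquad(\varepsilon=\pm1)\tag{3}$$
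maps $c$ to $\mu$. Hence $(1+bv)\mu\in U(\mu)$.

Fix $s\in\mathrm{supp}\,P$, and choose $\mu\in U(P)$ maximising $\mu(s)$. This maximum is positive. Moreover, $U(\mu)\subseteq U(U(P))=U(P)$. If $\mu(s)<1$, then $v=\mathbb 1_{\{s\}}-\mu(s)$ gives an element of $U(P)$ with more mass on $s$. Thus $\delta_s\in U(P)$, and $U(P)=\Delta(\mathrm{supp}\,P)$. ∎

## 4. Associative Composition

### 4.1. Eleven Operators

For polytopes $P\subseteq\Delta(S)$ and $Q\subseteq\Delta(T)$, define four lock-step products:
$$
\begin{aligned}
P\otimes Q&=\mathrm{CH}\{\mu\times\nu\mid\mu\in P,\ \nu\in Q\},\\
P\triangleright Q&=\{(s,t)\mapsto\mu(s)\nu_s(t)\mid\mu\in P,\ \nu_s\in Q\text{ for all }s\},\\
P\triangleleft Q&=\{(s,t)\mapsto\mu_t(s)\nu(t)\mid\nu\in Q,\ \mu_t\in P\text{ for all }t\},\\
P\bowtie Q&=\{\rho\in\Delta(S\times T)\mid\text{the marginals of }\rho\text{ lie in }P\text{ and }Q\}.
\end{aligned}
$$
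The first is the *exact synchronous product*, which is the product of [3] before folding. In $\triangleright$, the right transition is chosen after the left outcome is seen. In $\triangleleft$ the order is reversed. The product $\bowtie$ permits every correlation.

Each of these products $\star$ has an *asynchronous variant*
$$P\star^{\mathrm a}Q=\{\rho\in P^+\star Q^+\mid\rho(*,*)=0\}.$$
The last three operators are *interleaving* and the two *freezing* operators:
$$\mathrm{CH}\big((P\times\delta_*)\cup(\delta_*\times Q)\big),\qquad P\times\delta_*,\qquad\delta_*\times Q.$$
Note that $\otimes^{\mathrm a}$ is the convex hull of the union of $\otimes$ and interleaving.

**Lemma 3.** *These eleven operators are congruent, associative and faithful.*

*Proof.* Faithfulness is immediate. The set $P\triangleright Q$ consists of the distributions whose left marginal lies in $P$ and whose rows lie in the cone generated by $Q$. It is therefore a polytope, and so are the other results.

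For naturality, the inclusion $\subseteq$ in (1) is clear in every case. Lifts are immediate for $\otimes$, interleaving and freezing. For $\triangleright$, the distribution $(f\mu)(s')\,(g\nu_{s'})(t')$ lifts to $\mu(s)\nu_{f(s)}(t)$, and $\triangleleft$ is symmetric. For $\bowtie$, a coupling of $f\mu$ and $g\nu$ is lifted by drawing preimages from the conditional laws of $\mu$ and $\nu$. Lifts preserve the mass of $(*,*)$, so the asynchronous variants are natural too.

For three arguments, both bracketings of $\otimes$ give the convex hull of the triple products. Both bracketings of $\triangleright$ give the distributions $\mu(s)\nu_s(t)\xi_{s,t}(u)$, and $\triangleleft$ is symmetric. Both bracketings of $\bowtie$ constrain exactly the three marginals. Interleaving and freezing are clearly associative.

Associativity of $\star^{\mathrm a}$ follows from that of $\star$ and the identity
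$$(P\star^{\mathrm a}Q)^+=P^+\star Q^+.$$
Here $\subseteq$ follows from convexity. For $\supseteq$, remove the mass at $(*,*)$ from an element of the right-hand side other than $\delta_{(*,*)}$, and normalise. The result stays in $P^+\star Q^+$. For $\otimes$, this holds because $\delta_{(*,*)}$ is the only vertex with mass at $(*,*)$. For the other products, the constraints place certain rows, columns or marginals in the cones of $P^+$ and $Q^+$, and these cones allow any nonnegative value at $*$. ∎

For the rest of the classification, fix an associative faithful rule $\circ$.

### 4.2. Which Components Move

The set $A=\mathbf 1\circ\mathbf 1$ consists of distributions on the three *patterns*
$$\mathsf L=(\bullet,*),\qquad\mathsf B=(\bullet,\bullet),\qquad\mathsf R=(*,\bullet).$$
By naturality, the pattern of any element of $P\circ Q$ has its law in $A$. Lemma 2 gives a converse, which we call *substitution*. If we draw a pattern from $\pi\in A$ and let the moving components draw independently from $\mu\in P$ and $\nu\in Q$, we obtain an element of $P\circ Q$.

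**Lemma 4.** *$A$ is the set of all distributions on one of*
$$\{\mathsf L\},\quad\{\mathsf R\},\quad\{\mathsf L,\mathsf R\},\quad\{\mathsf B\},\quad\{\mathsf L,\mathsf B,\mathsf R\}.$$

*Proof.* Encode $\pi\in A$ by $(x,y)$, where $x=\pi(\mathsf L)$ is the probability that the right side idles and $y=1-\pi(\mathsf R)$ is the probability that the left side moves. The Dirac distributions on $\mathsf L,\mathsf B,\mathsf R$ are then $(1,1),(0,1),(0,0)$.

Substitute $(x',y')\in A$ into the left argument of $(x,y)\in A$. The result lies in $(\mathbf 1\circ\mathbf 1)\circ\mathbf 1$. Read it as an element of $\mathbf 1\circ(\mathbf 1\circ\mathbf 1)$ and take its outer pattern. This and the mirror construction show that $A$ contains
$$(xx',\,yy')\qquad\text{and}\qquad\big(1-(1-x)(1-x'),\ 1-(1-y)(1-y')\big).$$

We amplify with these two operations, as Moore and Shannon do for relay circuits [19]. If $x>0$, iterating the second converges to $(1,1)$. If $y<1$, iterating the first converges to $(0,0)$. If $x<y$, choose $z\in(x,y)$ and put $M_k=\lceil z^{-k}\rceil$. Then $A$ contains the points
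$$\big(1-(1-x^k)^{M_k},\ 1-(1-y^k)^{M_k}\big),$$
which converge to $(0,1)$. Since $A$ is closed, it contains the Dirac distribution on every pattern in its support. By convexity it is a face of the triangle.

Finally, suppose that $\mathsf L$ and $\mathsf B$ both occur. Substitution puts $\delta_{(\bullet,*,\bullet)}$ in $(\mathbf 1\circ\mathbf 1)\circ\mathbf 1$. In the other bracketing, faithfulness gives $\delta_{\mathsf R}\in A$. This excludes $\{\mathsf L,\mathsf B\}$, and $\{\mathsf B,\mathsf R\}$ is excluded symmetrically. ∎

### 4.3. What the Components See

**Definition 6.** The rule *hides the left side* if $\rho(+1,t)=\rho(-1,t)$ for every polytope $Q\subseteq\Delta(T)$, every $\rho\in c\circ Q$ and every $t\in T^+$. Otherwise it *reveals the left side*. The notions for the right side are symmetric.

**Lemma 5.** *If $\circ$ hides the left side, then $P\circ Q\subseteq P^+\triangleleft Q^+$. If it hides the right side, then $P\circ Q\subseteq P^+\triangleright Q^+$. If it hides both, then $P\circ Q\subseteq P^+\otimes Q^+$.*

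*Proof.* Let $p_x$ and $q_y$ be the vertices of $P$ and $Q$. Lift $\rho\in P\circ Q$ to $\hat\rho\in\hat P\circ\hat Q$.

Suppose that the left side is hidden. By (T1) and Lemma 2, every balanced function on $\hat S$ has integral zero against each column of $\hat\rho$. Regard $*$ as one more tag, with $p_*=q_*=\delta_*$. Then (T2) gives
$$\hat\rho\big((x,s),(y,t)\big)=\alpha(x,y,t)\,p_x(s).$$
So the columns of $\rho$ lie in the cone of $P^+$. Its right marginal lies in $Q^+$ by faithfulness. This proves the first claim, and the second is symmetric.

If both sides are hidden, we also have $\hat\rho=\beta(x,s,y)\,q_y(t)$. Summing over $s$ shows that $\alpha(x,y,t)=\pi(x,y)q_y(t)$, where $\pi$ is the law of the tags. Hence $\rho=\sum_{x,y}\pi(x,y)\,p_x\times q_y$. ∎

**Lemma 6.** *Suppose that $\delta_{\mathsf B}\in A$. If $\circ$ reveals the left side, then $P\triangleright Q\subseteq P\circ Q$ for all $P,Q$. If it reveals the right side, then $P\triangleleft Q\subseteq P\circ Q$ for all $P,Q$.*

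*Proof.* We prove the first claim. Put $N_k=\Delta(\{0,1\}^k)$.

*Step 1: a weak observation in which both sides move.* Choose $\rho\in c\circ Q_0$ and $t$ with $\rho(+1,t)\ne\rho(-1,t)$. By substitution and associativity,
$$\delta_\bullet\times\rho\times\delta_\bullet\ \in\ \big(\mathbf 1\circ(c\circ Q_0)\big)\circ\mathbf 1=(\mathbf 1\circ c)\circ(Q_0\circ\mathbf 1).$$
In the last expression both blocks move with probability one.

On the left block, output the coin if it moved and a fresh fair coin otherwise. By faithfulness, this kernel maps $\mathbf 1\circ c$ onto $c$. On the right block, output the bit that tells whether the outcome of $Q_0$ is $t$. By Lemma 2, $c\circ N_1$ contains the law of a pair $(\varepsilon,y)$, without idling, such that
$$\Pr[y=1\mid\varepsilon]=a+b\varepsilon,\qquad b=\rho(+1,t)-\rho(-1,t)\ne0.$$

*Step 2: observing any distribution.* Let $\mu$ be a distribution on a set $Z$, and let $v\colon Z\to[-1,1]$ have mean zero. Apply the kernel (3) to $\varepsilon$. This shows that $\mu\circ N_1$ contains the law of $(z,y)$, where $z\sim\mu$ and $\Pr[y=1\mid z]=a+bv(z)$.

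*Step 3: repetition.* Fix $\mu\in P$ and an injective function $v\colon S\to[-1,1]$ with mean zero. Let $\mu_k$ be the law of $(s,y_1,\dots,y_k)$, where $s\sim\mu$ and, given $s$, the bits are independent with mean $a+bv(s)$.

We claim that $\mu_k\in\mu\circ N_k$. Step 2 gives the case $k=1$. If the claim holds for $k$, then Step 2 applied to $\mu_k$ gives
$$\mu_{k+1}\in\mu_k\circ N_1\subseteq(\mu\circ N_k)\circ N_1=\mu\circ(N_k\circ N_1).$$
Replacing idle entries inside the right block by zeros maps $N_k\circ N_1$ into $N_{k+1}$ and does not change $\mu_{k+1}$. The claim follows from Lemma 2.

The numbers $a+bv(s)$ are distinct. By the law of large numbers, there are maps $\{0,1\}^k\to S$ that recover $s$ with probability tending to one. By Lemma 2 and closedness, the law of $(s,s)$ lies in $\mu\circ\Delta(S)$.

Finally, any kernel $s\mapsto\nu_s\in Q$ maps $\Delta(S)$ into $Q$. Hence $\mu(s)\nu_s(t)$ belongs to $P\circ Q$. ∎

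One might expect a rule that reveals both sides to be the convex hull of $\triangleright$ and $\triangleleft$. Associativity forces much more.

**Lemma 7.** *If $\delta_{\mathsf B}\in A$ and $\circ$ reveals both sides, then $P\bowtie Q\subseteq P\circ Q$ for all $P,Q$.*

*Proof.* Let $u$ be uniform on $[n]=\{1,\dots,n\}$, and let $N=\Delta([n])$. We first construct two blocks, each of which sees the other's random value.

For fixed $a$ and uniform $b$, the law of $(a,b)$ lies in $N\circ u$. By Lemma 6 for $\triangleleft$, the law of $(b,a,b)$ lies in $N\circ(N\circ u)$. Now let $a$ be uniform too. By Lemma 6 for $\triangleright$, the law $\sigma$ of $(a,b,a,b)$ lies in
$$u\circ\big(N\circ(N\circ u)\big)=(u\circ N)\circ(N\circ u).$$

Let $C_1$ and $C_2$ be the polytopes of distributions on $[n]^2$ with uniform first and second coordinate, respectively. Inside each block, replace idle entries by fresh uniform values. By faithfulness, this maps $u\circ N$ into $C_1$ and $N\circ u$ into $C_2$. Hence $\sigma\in C_1\circ C_2$. Note that $\sigma$ is the law of $(z,z)$ for uniform $z\in[n]^2$.

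Each vertex of $C_1$ or $C_2$ is uniform on $n$ points, namely the graph of a function from one coordinate to the other. Lift $\sigma$ to $\hat\sigma\in\hat C_1\circ\hat C_2$, which is the law of some $((x,z),(y,z))$. By faithfulness, $z$ is uniform on the graph $x$ when conditioned on $x$, and uniform on the graph $y$ when conditioned on $y$.

Let $\gamma\in\Delta(S\times T)$ have marginals $\mu\in P$ and $\nu\in Q$. Choose a table $H=(H_1,H_2)\colon[n]^2\to S\times T$ with independent entries drawn from $\gamma$. Let $\mu_x$ be the empirical law of $H_1$ on the graph $x$, let $\nu_y$ be that of $H_2$ on the graph $y$, and let $\gamma_H$ be that of the whole table. Each is the empirical law of at least $n$ independent samples. Averaging over $H$ therefore gives a fixed table for which
$$\mathbb E_{\hat\sigma}\,d(\mu_x,\mu)+\mathbb E_{\hat\sigma}\,d(\nu_y,\nu)+d(\gamma_H,\gamma)\le3\sqrt{|S||T|/n}.\tag{4}$$

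A maximal coupling of $\mu_x$ and $\mu$ gives a kernel $M_x$ with $M_x\mu_x=\mu$ that changes an input of law $\mu_x$ with probability $d(\mu_x,\mu)$. The kernel $(x,z)\mapsto M_x(H_1(z))$ maps every vertex of $\hat C_1$ to $\mu$. Define a kernel from $\hat C_2$ to $\nu$ in the same way.

By Lemma 2, the image of $\hat\sigma$ under these kernels lies in $\mu\circ\nu\subseteq P\circ Q$. Its distance from $\gamma$ is at most the left-hand side of (4). Letting $n\to\infty$ gives $\gamma\in P\circ Q$. ∎

### 4.4. The Classification

**Theorem 2.** *Exactly eleven binary operators in the sense of Definition 3 are congruent, associative and faithful. They are*
$$\otimes,\quad\triangleright,\quad\triangleleft,\quad\bowtie,\quad\otimes^{\mathrm a},\quad\triangleright^{\mathrm a},\quad\triangleleft^{\mathrm a},\quad\bowtie^{\mathrm a},$$
*interleaving, and the two freezing operators. The commutative ones are $\otimes$, $\otimes^{\mathrm a}$, $\bowtie$, $\bowtie^{\mathrm a}$ and interleaving.*

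*Proof.* The listed operators qualify by Lemma 3. Let $\circ$ be any operator with the three properties, and consider the cases of Lemma 4.

Suppose that $\mathsf B$ does not occur. Then exactly one component moves. By faithfulness, its law conditioned on moving lies in its own polytope. By substitution, all such transitions with patterns in $A$ are present. So $\circ$ is interleaving or a freezing operator.

Now suppose that $\delta_{\mathsf B}\in A$. Select $\star$ from the following table.

| | right side hidden | right side revealed |
|---|:---:|:---:|
| **left side hidden** | $\otimes$ | $\triangleleft$ |
| **left side revealed** | $\triangleright$ | $\bowtie$ |

Then, for all $P$ and $Q$,
$$P\star Q\ \subseteq\ P\circ Q\ \subseteq\ P^+\star Q^+.\tag{5}$$
The first inclusion comes from substitution and Lemmas 6 and 7. The second comes from Lemma 5 and, for $\bowtie$, from faithfulness.

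If $A=\{\delta_{\mathsf B}\}$, no component idles, and (5) gives $P\circ Q=P\star Q$.

Otherwise $A$ is the whole triangle, and (5) gives $P\circ Q\subseteq P\star^{\mathrm a}Q$. For the converse, let $\rho\in P\star^{\mathrm a}Q$. Substitution gives $\delta_\bullet\times P^+\subseteq\mathbf 1\circ P$ and $Q^+\times\delta_\bullet\subseteq Q\circ\mathbf 1$. By the first inclusion in (5),
$$\delta_\bullet\times\rho\times\delta_\bullet\ \in\ (\mathbf 1\circ P)\circ(Q\circ\mathbf 1)=\big(\mathbf 1\circ(P\circ Q)\big)\circ\mathbf 1.$$
Applying faithfulness twice gives $\rho\in(P\circ Q)^+$. Since $\rho(*,*)=0$, we have $\rho\in P\circ Q$.

The eleven operators are distinct, because they differ in $A$ or in the sides that they reveal. Exchanging the arguments swaps $\triangleright$ with $\triangleleft$, swaps their asynchronous variants, and swaps the freezing operators. It fixes the other five. ∎

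**Remark 1.** Theorems 1 and 2 also hold for operators whose arguments and results range over all convex MDPs. The proofs of Lemmas 1–4, 6 and 7 apply with compact convex sets in place of polytopes. Arbitrary arguments are tagged only to prove $U(P)\subseteq P$ and the inclusions of Lemma 5. These extend by Lemma 2 and compactness, on writing each argument as a decreasing intersection of polytopes. Richer convex uncertainty sets thus give no further operators.

A lock-step over-approximation, such as the one in Example 1, might give up faithfulness deliberately. The next corollary shows that a congruent associative operator cannot do so by a small amount.

**Corollary 2.** *A congruent associative lock-step operator is one of $\otimes,\triangleright,\triangleleft,\bowtie$, or else it erases the probabilities of one side: every distribution on that component's successors always occurs as a marginal.*

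*Proof.* By naturality, the set of left marginals of $P\circ Q$ is $U(P)=P\circ\mathbf 1$. Since $\mathbf 1\circ\mathbf 1$ is a single Dirac distribution, associativity makes $U$ idempotent. By Theorem 1, $U$ is the identity or erases probabilities. The same holds on the right. If neither side is erased, the operator is faithful and Theorem 2 applies. ∎

**Corollary 3.** *The only lock-step operator that is congruent, associative, commutative and conservative is $\otimes$. For some one-action IMDPs with $n+2$ states, its result needs at least $1.5^n/(2(n+1)^2+1)$ actions. If any one of the four properties is dropped, some lock-step operator has the other three and has transition sets with linear programming descriptions of size polynomial in its two arguments.*

*Proof.* In Corollary 2, conservativity excludes $\bowtie$ and erasure, and commutativity excludes $\triangleright$ and $\triangleleft$.

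Let $P$ have $n$ successors with interval $[0,1/n]$ and one with interval $[0,1]$. After rescaling, $P\otimes P$ is affinely equivalent to
$$\mathrm{CH}\{(x,y,xy^{\mathsf T})\mid x,y\in\{0,1\}^n\}.$$
The valid inequality $\sum_i(x_i+y_i-2x_iy_i)\ge0$ defines the face $x=y$. This face is the correlation polytope, every linear extended formulation of which has at least $1.5^n$ inequalities [20]. A representation with $k$ actions has an extended formulation with at most $k(2(n+1)^2+1)$ inequalities, by the disjunctive formulation of a convex hull [21]. The bound follows.

For the last claim, use these operators.

| property dropped | operator |
|---|---|
| commutativity | $P\triangleright Q$ |
| conservativity | $P\bowtie Q$ |
| associativity | $\mathrm{CH}\big((P\triangleright Q)\cup(P\triangleleft Q)\big)$ |
| congruence | $(P\triangleright Q)\cap(P\triangleleft Q)$ |

The last is the independent natural extension [22]. It is associative because both bracketings require every axis-parallel line of the joint distribution to lie in the corresponding cone.

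Each of the four operators is described by polynomially many linear constraints and memberships in the cones of $P$ and $Q$. These cones are sums of cones over interval polytopes, one for each action, so they have descriptions of polynomial size. ∎

## 5. Composition without Associativity

We now consider congruent, conservative lock-step operators of any arity. Their arguments are IMDPs, and their results may be convex MDPs.

**Definition 7** (cf. [14, 15]). Let $X_i$ and $Y_i$ be finite nonempty sets, with products $X$ and $Y$. A *classical process* is a function $w\colon X\times Y\to\mathbb R_{\ge0}$ such that
$$\sum_{x\in X,\,y\in Y}w(x,y)\prod_{i=1}^m q_i(y_i\mid x_i)=1\tag{6}$$
for all kernels $q_i\colon X_i\to\Delta(Y_i)$.

It suffices to check (6) for maps, since kernels are mixtures of maps. Intuitively, party $i$ receives $x_i$ and returns $y_i$. The inputs may depend on the outputs in any way that keeps the total probability equal to one. No order of the parties is prescribed.

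**Definition 8.** A *scheme* is a classical process $w$ together with fixed kernels $q_i$. Its *transitions* for $P_1,\dots,P_m$ are the distributions
$$\rho(s)=\sum_{x,y}w(x,y)\prod_{i=1}^m q_i(y_i\mid x_i)\,\kappa_i(x_i,y_i)(s_i),\tag{7}$$
where the kernels $\kappa_i\colon X_i\times Y_i\to\Delta(S_i)$ satisfy
$$\sum_{y_i}q_i(y_i\mid x_i)\,\kappa_i(x_i,y_i)\in P_i\qquad\text{for every }x_i.$$
For a nonempty family $\mathcal W$ of schemes, $\Phi_{\mathcal W}(P_1,\dots,P_m)$ is the closed convex hull of their transitions.

Thus component $i$ chooses one of its own transitions according to $x_i$, and returns a message $y_i$ that may be correlated with its next state.

**Theorem 3.** *The congruent, conservative lock-step operators from $m$ IMDPs to convex MDPs are exactly the operators $\Phi_{\mathcal W}$.*

*Proof.* We first check that $\Phi_{\mathcal W}$ is a rule. The image of a transition under maps $f_i$ is a transition for the $f_iP_i$. Conversely, let kernels $\kappa_i'$ define a transition for the $f_iP_i$. For each $x_i$, choose $\mu\in P_i$ with
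$$f_i\mu=\sum_{y_i}q_i(y_i\mid x_i)\,\kappa_i'(x_i,y_i).$$
Follow $\kappa_i'(x_i,\cdot)$ by a draw of a preimage from the conditional law of $\mu$, defined arbitrarily on events of probability zero. This lifts the transition. Linear maps commute with closed convex hulls of bounded sets, so (1) holds.

For conservativity, let $P_i=\{\mu_i\}$, and fix $s$ with $\mu_i(s_i)>0$ for all $i$. Then $q_i(y_i\mid x_i)\,\kappa_i(x_i,y_i)(s_i)/\mu_i(s_i)$ is a kernel from $X_i$ to $Y_i$. By (6), $\rho(s)=\prod_i\mu_i(s_i)$. These values already sum to one, so $\rho$ is the product distribution.

Now let $\Phi$ be any conservative lock-step rule. Take polytopes $P_i$ with vertices $p_{i,x}$, indexed by $x\in X_i$, and take $\hat\rho\in\Phi(\hat P_1,\dots,\hat P_m)$. We turn $\hat\rho$ into a scheme.

Suppose that functions $g_i\ge0$ on $\hat S_i$ satisfy $\sum_sp_{i,x}(s)g_i(x,s)=1$ for every $x$. Choose $C$ larger than all their values. The kernel that outputs the bit $1$ with probability $g_i/C$ maps all of $\hat P_i$ to one distribution, with mean $1/C$. By Lemma 2 and conservativity, the $m$ bits obtained from $\hat\rho$ are independent. Hence
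$$\mathbb E_{\hat\rho}\prod_ig_i=1.\tag{8}$$

Put $Y_i=S_i$ and $q_i(\cdot\mid x)=p_{i,x}$. Let $r_{i,x}\colon S_i\to\mathrm{supp}\,p_{i,x}$ be a map that fixes the support. Define
$$w(x,y)=\frac{\hat\rho\big((x_1,s_1),\dots,(x_m,s_m)\big)}{\prod_ip_{i,x_i}(s_i)},\qquad\text{where }s_i=r_{i,x_i}(y_i).$$
For maps $\eta_i\colon X_i\to Y_i$, apply (8) to
$$g_i(x,s)=\frac{\mathbb 1\big[s=r_{i,x}(\eta_i(x))\big]}{p_{i,x}(s)}.$$
This gives (6) for these maps, so $w$ is a classical process.

The transitions of this scheme for any polytopes $P_i'$ are images of $\hat\rho$ under kernels that map $\hat P_i$ into $P_i'$. They lie in $\Phi(P_1',\dots,P_m')$ by Lemma 2. For $P_i'=P_i$, they include the distribution obtained from $\hat\rho$ by forgetting the tags.

Let $\mathcal W$ contain the schemes obtained from all choices of the $P_i$ and $\hat\rho$. The first observation gives $\Phi_{\mathcal W}\subseteq\Phi$. The second gives the reverse inclusion, because every transition has a tagged lift. ∎

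In a *round of interleaving*, every component moves exactly once, and the order and the transitions may depend on the outcomes so far. For two components, the resulting set is $\mathrm{CH}\big((P\triangleright Q)\cup(P\triangleleft Q)\big)$.

**Corollary 4.** *Every congruent, conservative, binary lock-step operator satisfies*
$$P\otimes Q\ \subseteq\ \Phi(P,Q)\ \subseteq\ \mathrm{CH}\big((P\triangleright Q)\cup(P\triangleleft Q)\big),$$
*and both bounds are such operators. Some ternary operator with the same properties has a transition that no round of interleaving produces.*

*Proof.* Both bounds are conservative rules. The lower inclusion follows by applying Lemma 2 to $\Phi(\mathbf 1,\mathbf 1)$.

For the upper inclusion we use the decomposition of two-party classical processes from [14], and include its short proof. Consider (6) for maps $\eta_1,\eta_2$. Vary $\eta_1$ only at $x_1$ and $\eta_2$ only at $x_2$. The alternating sum of the four resulting equations shows that all mixed differences of $w(x,\cdot,\cdot)$ vanish. Hence
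$$w(x,y)=u(x,y_1)+v(x,y_2).$$
Taking $u(x,y_1)=\min_{y_2}w(x,y)$ makes both terms nonnegative. Varying $\eta_1$ alone shows that $\lambda(x_1)=\sum_{x_2}u(x,y_1)$ does not depend on $y_1$.

Put $\nu_{x_2}=\sum_{y_2}q_2(y_2\mid x_2)\kappa_2(x_2,y_2)\in Q$. The contribution of $u$ to (7) is
$$\sum_{x_1:\,\lambda(x_1)>0}\lambda(x_1)\sum_{y_1}q_1(y_1\mid x_1)\ \kappa_1(x_1,y_1)\times\Big(\sum_{x_2}\frac{u(x,y_1)}{\lambda(x_1)}\,\nu_{x_2}\Big).$$
For each $x_1$, the sum over $y_1$ has its left marginal in $P$ and its rows in the cone of $Q$. It therefore lies in $P\triangleright Q$. Symmetrically, $v$ contributes a nonnegative combination of elements of $P\triangleleft Q$. The total mass is one, so Theorem 3 gives the inclusion.

For three components we use the process from [15], which is due to Araújo and Feix. All inputs and outputs are bits, and $w(x,y)=\mathbb 1[x=F(y)]$, where
$$F(y)=(\neg y_2\wedge y_3,\ \ \neg y_3\wedge y_1,\ \ \neg y_1\wedge y_2).$$
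To verify (6), take maps $\eta_i$ and put $b_i=\eta_i(0)$. Every value of $F$ is zero or a unit vector. The zero vector solves $x=F(\eta(x))$ exactly when $b_1=b_2=b_3$. The $i$-th unit vector solves it exactly when $(b_{i+1},b_{i+2})=(0,1)$, with indices modulo 3. Exactly one of these four cases holds.

Let each component choose an action $x_i\in\{0,1\}$, toss a fair bit $y_i$, and move to the state $(x_i,y_i)$. The scheme given by $w$ and uniform $q_i$ has a transition under which $x=F(y)$ with probability one.

In a round of interleaving, $y$ is uniform and independent of the first mover $i$ and its action $x_i$. Since $F_i(y)=1$ with probability $\frac14$, the event $x=F(y)$ has probability at most $\frac34$. ∎

## 6. Concluding Remarks

Among the operators of Definition 3, congruence, associativity and faithfulness leave eleven ways to compose IMDPs. Apart from the two that permit arbitrary correlations, the commutative ones are the exact synchronous product, interleaving and their union. A lock-step tool that needs congruence, associativity and exactness on Markov chains must therefore either use the exact product or fix an order in which the components see each other's outcomes.

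The results concern cooperative, action-agnostic bisimilarity and operators defined on all IMDPs. We have not classified operators that add memory states, or unfaithful operators that allow idling. The classification for competitive bisimilarity [16], where scheduler and nature oppose each other, also remains open.
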